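# Optimal Design for Multinomial Logit Models with Exponentially Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conjoint choice experiment, an item is a combination of levels of $m$ attributes, so the number of items $N$ is exponential in $m$. We show that near-optimal designs for the multinomial logit (MNL) model can be computed without listing the items, at every value of the parameter. For forced choice with a bounded number of levels, we give an approximation scheme for locally D- and G-optimal design. It attains the factor $1+\epsilon$ for paired comparisons and for symmetric factorials with any fixed assortment size $K$. Its running time is polynomial in $m$ and the utility range $B$. For arbitrary levels and $K$, with or without an outside option, we attain the factor $O(\log^2 m)$ in time polynomial in the dimension $d$, $K$ and $B$. The dependence on $B$ cannot be made logarithmic unless $\mathrm{NP}=\mathrm{RP}$. As an application, given one item that is known to sell, we identify an $\epsilon$-optimal assortment in polynomial time. The leading sample cost is $\tilde O(d\log N/\epsilon^2)$, and no term is exponential in $B$.

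## 1. Introduction

This paper concerns the design of choice experiments whose items are described by attributes. A respondent sees at most $K$ product profiles, each specifying a brand, a price tier, a warranty and so on, and picks one. Utilities add across attributes, and the choice follows the MNL model. The experimenter must decide which sets of profiles to show.

Lee and Oh (2026) developed optimal design for the MNL model over a list of $N$ items. They replace the search over $N^K$ assortments by an integer program, or by a polynomial-time surrogate whose loss is bounded by $O(Ke^B)$ when there is an outside option. They then identify the best assortment with a sample size proportional to $d\log N$. A logarithmic dependence on $N$ matters most when $N$ is exponential, as it is for attribute-based items. Two obstacles arise there. First, both design methods read every item. Second, the sample bound contains an inverse curvature $1/\kappa$, which is exponential in $m$ even if each attribute has an effect of constant size.

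We remove both obstacles. Rounding the utilities turns the items into the paths of a small layered graph. The design oracle is a convex maximization over sets of these paths, so dynamic programming does not solve it directly. We split each path into $O(\log m)$ scales. At each scale the relevant information is block diagonal, and the oracle becomes additive. To reach the factor $1+\epsilon$, we show that utility-balanced assortments are nearly optimal in all but logarithmically many directions. We then repair those directions with a small fraction of the budget.

The contributions are the following.

- **An approximation scheme.** For forced choice, we compute $(1+\epsilon)$-optimal designs for paired comparisons and symmetric factorials at an arbitrary parameter. Other level structures get the factor $2+\epsilon$ (Theorem 3.2).
- **A general polylogarithmic guarantee.** We obtain the factor $O(\log^2 m)$ for any levels and any $K\ge2$, with or without an outside option. The result covers every catalog represented by a decision diagram (Theorem 3.1).
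- **Best assortment identification without $\kappa$.** We learn the diagram from choices and find a near-optimal assortment in polynomial time (Theorem 4.1). For two-level attributes, the leading sample cost is optimal up to $O(\log^2 m)$ (Proposition 4.2).

## 2. Related Work

**Design of choice experiments.** Optimal factorial choice designs are known when all utilities are equal (Graßhoff et al., 2004; Burgess and Street, 2005). Kanninen (2002) treats nonzero parameters when a continuous attribute can be adjusted freely. For discrete attributes, Huber and Zwerina (1996) proposed utility balance and minimal level overlap as design principles. In practice, designs are found by exchange or annealing heuristics (Sándor and Wedel, 2001; Mao et al., 2024). We know of no earlier algorithm with even a polylogarithmic guarantee at general parameters in time polynomial in $m$ and $B$.

**Large design spaces.** Mukherjee et al. (2024) prove the matrix-valued Kiefer–Wolfowitz theorem that Lee and Oh (2026) apply to the MNL model. Pillai et al. (2024) study linear regression over implicit factorial spaces, using a $\pi/2$-approximate oracle for the unconstrained two-level case. Ahadi and Paynabar (2026) optimize the categorical G-criterion by integer programming. For rank-one information, a linear optimization oracle gives a barycentric spanner and hence the factor $O(d)$ (Awerbuch and Kleinberg, 2004). Maiti et al. (2025) use a recursive path decomposition for bandits with one parameter per edge. In our graphs, many edges share a parameter.

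**Learning without curvature bounds.** Chierichetti et al. (2026) learn an MNL model with unrestricted weights by clustering items of similar weight. Their cost is at least linear in $N$. Our exploration phase clusters partial profiles, one attribute at a time.

## 3. Optimal Design for Attribute-Based MNL Models

### 3.1 Notations

We write $y^{\otimes2}=yy^\top$ and use $C$ for absolute constants. For $M\succeq0$, possibly singular, set $\|y\|_{M^{-1}}^2=\sup_v(2v^\top y-v^\top Mv)$. This definition gives

$$\Big\|\sum_i y_i\Big\|^2_{(\sum_iM_i)^{-1}}\le\sum_i\|y_i\|^2_{M_i^{-1}}.\tag{1}$$

Likewise, $\operatorname{tr}(M^{-1}A)$ uses the pseudoinverse if the range of $A$ lies in that of $M$, and is infinite otherwise. Running times count arithmetic operations. We treat exponentials, logarithms, eigendecompositions and regularized maximum likelihood estimates as exact.

### 3.2 Model and Locally Optimal Design

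Attribute $j\in[m]$ has $L_j\ge2$ levels, and $L=\max_jL_j$. The items are the $N$ elements of $\prod_j[L_j]$. Item $x$ has utility

$$u(x)=a_x^\top\theta=\theta_0+\sum_j\theta_j(x_j)$$

and weight $w_x=e^{u(x)}$, where $a_x$ is its dummy coding. We assume $|u(x)|\le B$ for all $x$, with $B\ge1$. An assortment is a nonempty set $S$ of at most $K$ distinct items, where $K\ge2$. We consider two models.

- **Forced choice.** The alternatives are $S^+=S$. There is no intercept, and $d=\sum_j(L_j-1)$.
- **Outside option.** The alternatives are $S^+=S\cup\{0\}$, with $w_0=1$ and $a_0=0$. Here $d=1+\sum_j(L_j-1)$.

Alternative $x\in S^+$ is chosen with probability $p_x=w_x/w(S^+)$. The Fisher information is

$$\mathbf I(S)=\operatorname{Cov}_{x\sim p}(a_x)=\sum_{\{x,y\}\subseteq S^+}p_xp_y(a_x-a_y)^{\otimes2}.\tag{2}$$

A design $\pi$ is a distribution on assortments. To *compute* it means to produce an efficient sampler. Define

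$$M(\pi)=\mathbb E_{S\sim\pi}\mathbf I(S),\qquad g(\pi)=\max_S\operatorname{tr}\big(M(\pi)^{-1}\mathbf I(S)\big).$$

The minimum of $g$ is $d$ (Mukherjee et al., 2024, Theorem 1). If $g(\pi)\le cd$, the AM–GM inequality gives $\det M(\pi)^{1/d}\ge c^{-1}\det M(\pi')^{1/d}$ for every $\pi'$. Each guarantee below therefore also holds for D-optimality.

We use three standard facts.

- **(F1)** Changing the weights by factors in $[e^{-\eta},e^\eta]$ changes each $p_x$ by a factor of at most $e^{2\eta}$. Since $\operatorname{Var}Z=\min_c\mathbb E(Z-c)^2$, the same holds for variances and for $\mathbf I(S)$. Hence $g$ changes by a factor of at most $e^{4\eta}$.
- **(F2)** With probability at least $1-\delta$, the average information of $n\ge2g(\pi)\epsilon^{-2}\log(d/\delta)$ draws from $\pi$ is at least $(1-\epsilon)M(\pi)$. This is the matrix Chernoff bound (Tropp, 2012), and it turns a sampler into a short questionnaire.
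- **(F3)** A ratio of two affine functions with positive denominator can be maximized over the subsets of size at most $K$ of an explicit list in polynomial time (Megiddo, 1979).

### 3.3 Multiscale Design on Decision Diagrams

A *diagram* is a directed multigraph with node sets $V_0,\dots,V_m$, where $|V_0|=1$. Edges of layer $j$ run from $V_{j-1}$ to $V_j$ and carry rational vectors in $\mathbb R^d$. Different layers use disjoint coordinates. Each terminal in $V_m$ has a positive rational weight.

The items of a diagram are its paths from $V_0$ to $V_m$. The feature of a path is the sum of its edge vectors, and its weight is that of its terminal. Items with the same terminal form a *class*.

To represent the model of Section 3.2, fix $\eta\in(0,1]$ and round each $\theta_j(\cdot)$ to the nearest multiple of $\eta/m$. Take the partial sums as nodes, as in the knapsack dynamic program, and put the intercept in the first layer. Each $V_j$ has at most

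$$W=6Bm/\eta\tag{3}$$

nodes, and terminal weights can be chosen so that all item weights are correct within $e^{\pm\eta}$.

**Theorem 3.1 (Multiscale design).** *For any diagram and either choice model, a design with*

$$g(\pi)\le128\,(\lceil\log_2m\rceil+2)^2\,d$$

*can be computed in time polynomial in $K$ and the bit length of the diagram. In particular, for the model of Section 3.2, a design with $g(\pi)=O(d\log^2(2m))$ can be computed in time $\operatorname{poly}(d,K,B)$.*

**Discussion of Theorem 3.1.** At every scale, the oracle is a ratio of sums, like the lifted oracle of Lee and Oh. We apply it to increments that are centered within a class, which avoids a factor $e^B$. Diagrams can also encode restrictions on the catalog, such as a budget with small integer costs. The proof is in Appendix A.1.

### 3.4 An Approximation Scheme for Forced Choice

Set $\chi=1$ if $\min\{K,L_j\}$ is the same for every $j$, and $\chi=2$ otherwise. Thus $\chi=1$ for paired comparisons with any levels, and for equal numbers of levels with any $K$.

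**Theorem 3.2 (Approximation scheme).** *Consider forced choice, and let $\epsilon,\delta\in(0,1)$. For every $\theta$, a randomized algorithm computes, with probability at least $1-\delta$, a design with*

$$g(\pi)\le\chi(1+\epsilon)d.$$

*Up to a factor polynomial in $\log(2/\delta)$, its running time is:*

1. *polynomial in $m$ and $B$, for fixed $\epsilon$, $L$ and $K$;*
2. *polynomial in $m$, $B$ and $K$, for fixed $\epsilon$ and $L$, if $m\ge CL^2\epsilon^{-4}\log(2mB/\epsilon)$;*
3. *polynomial in $d$, $B$, $K$ and $1/\epsilon$, if $d\ge CL^4\epsilon^{-6}\log^2(2mB/\epsilon)$.*

**Discussion of Theorem 3.2.** Suppose $\chi=1$, $L$ is fixed and $B=\operatorname{poly}(m)$. Part 3 then gives efficiency $1-o(1)$ in time bounded by a fixed polynomial.

The construction also explains the principles of Huber and Zwerina. In parts 2 and 3, all but an $O(\epsilon)$ fraction of the design comes from minimal-overlap sets that have been adjusted to balance their utilities. The remaining fraction is needed, since exactly balanced sets carry no information about the scale of $\theta$. The proof is in Appendix A.2.

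The parameter $B$ is a log-odds, and it is $O(m)$ when attribute effects are bounded. The next result, proved in Appendix A.3, shows that it must enter the running time.

**Proposition 3.3.** *Consider forced choice with $K=L=2$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm with running time $\operatorname{poly}(m,\log B)$ computes a design with $g(\pi)\le\operatorname{poly}(m)$.*

## 4. Best Assortment Identification with Exponentially Many Items

Now there is an outside option, $B$ is known and $\theta$ is unknown. Revenues $r(x)=\sum_jr_j(x_j)\in[0,1]$ are known, with $r_j\ge0$. Let $R(S)=\sum_{x\in S}p_xr(x)$, and let $S^\star$ maximize $R$.

The learner is given an *incumbent* item $x^\circ$ and a number $\rho\in(0,1]$ with $w_{x^\circ}\ge\rho$. Proposition 4.2 shows that some such assumption is necessary.

### 4.1 Algorithm

Set $\tau=\min\{\rho,\epsilon/K\}$ and $\zeta=1/(20m)$. We use two measurements based on empirical log-odds. By Chernoff bounds, each fails with probability at most $\delta'$.

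- **Compare.** If $\max\{w_x,w_y\}\ge\tau$, then $O(\tau^{-1}\zeta^{-2}\log(2/\delta'))$ offers of $\{x,y\}$ estimate $u(x)-u(y)$, clipped to $[-1,1]$, within $\zeta$.
- **Weigh.** For any $x$, $O(\tau^{-1}\log(2/\delta'))$ offers of $\{x\}$ estimate $u(x)$, clipped to $[\log\tau-1,\,1-\log\tau]$, within $1/10$. Call this estimate $\hat u(x)$.

**Step 1: Climbing.** Start at $x^\circ$ and try each level of each attribute once. Accept a change when Compare reports a gain above $\zeta$. Call the final item $x^\dagger$.

**Step 2: Learning the diagram.** The nodes in $V_j$ will be items that agree with $x^\dagger$ after attribute $j$. Set $V_0=\{x^\dagger\}$. For each $y\in V_{j-1}$ and each level $i$, let $y'$ be $y$ with attribute $j$ set to $i$.

- If $\hat u(y')<\log\tau+1/10$, add no edge.
- Otherwise, Compare $y'$ with every node already in $V_j$. If the estimate for some node $z$ has absolute value at most $2\zeta$, add an edge from $y$ to $z$ with level $i$.
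- If there is no such node, add $y'$ to $V_j$ and direct the edge to it.

A terminal $z$ and its items are *heavy* if $\hat u(z)>-\log\tau$, and *moderate* otherwise.

**Step 3: Design and estimation.** Apply Theorem 3.1 to the moderate items, with terminal weights $e^{\hat u(z)}$. Put $\Gamma=\log(N/\delta)$ and offer

$$n=Cd\log^2(2m)\Big(\frac{\Gamma}{\epsilon^2}+\frac{d+\Gamma}{\tau}\Big)$$

independent draws from the design. Let $\hat\theta$ minimize their negative log-likelihood plus $\frac\lambda2\|\cdot\|_2^2$, where $\lambda=1/(4B^2d)$.

**Step 4: Planning.** Round $\hat\theta$ and the $r_j$ to multiples of $\epsilon/m$. Find the best assortment of moderate items in this rounded model. Also find a heavy item $x^{\rm h}$ of largest revenue, and value $\{x^{\rm h}\}$ at $r(x^{\rm h})$. Return the candidate of larger value, or $\{x^\circ\}$ if there is no candidate.

### 4.2 Sample Complexity

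**Theorem 4.1.** *Let $\epsilon,\delta\in(0,1)$, and run the algorithm with accuracy $\epsilon/C$. With probability at least $1-\delta$, it returns $\hat S$ with $R(\hat S)\ge R(S^\star)-\epsilon$. It uses*

$$O\Big(\frac{d\log^2(2m)\log(N/\delta)}{\epsilon^2}\Big)+\operatorname{poly}(d,B)\Big(\frac K\epsilon+\frac1\rho\Big)\log\frac2\delta$$

*observations, and time polynomial in $d$, $K$, $B$, $1/\epsilon$, $1/\rho$ and $\log(2/\delta)$.*

**Discussion of Theorem 4.1.** If $\epsilon$ is below the revenue gap, the output is $S^\star$. Lee and Oh obtain the same leading order, up to logarithms, for arbitrary features and without knowing the gap. Their algorithm reads all $N$ items, and their lower-order terms contain $1/\kappa\ge\max_xe^{|u(x)|}$. For two-level attributes with effects $\pm1$, these costs are at least $2^m$ and $e^{m/2}$. Here both are replaced by polynomials. The proof is in Appendix B.1.

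**Proposition 4.2 (Lower bounds).** *Let $L=2$ and $\epsilon,\delta\le1/256$. Suppose an algorithm uses at most $n$ observations and is $\epsilon$-optimal with probability at least $1-\delta$ on every instance.*

1. *If $\lceil\log_2K\rceil\le m/16$, then $n=\Omega(d\log N/\epsilon^2)$, even with $B=1+\log K$ and $\rho=1/(eK)$.*
2. *Without an incumbent, $n+1\ge2^{\Omega(m)}/(4K)$, even with $B=m$.*

The proof is in Appendix B.2.

## 5. Conclusion

For attribute-based MNL models, near-optimal design and assortment identification do not require enumerating the items. Our constants are large, and we have not evaluated the algorithms numerically. It remains open whether the factor $\log^2m$ can be removed when there is an outside option, and whether $\chi=1$ is attainable for all level structures.

## A. Proofs for Section 3

### A.1 Proof of Theorem 3.1

A *$c$-approximate oracle* for a family $\mathcal A$ of positive semidefinite matrices takes $Q\succeq0$ and returns a member that maximizes $\operatorname{tr}(QA)$ within the factor $c$. The first lemma is the usual Frank–Wolfe argument.

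**Lemma A.1.** *Suppose the $d\times d$ matrices in $\mathcal A$ have polynomial bit length, and let $\epsilon\in(0,1]$. Polynomially many calls to a $c$-approximate oracle give a convex combination $\bar A$ with $\operatorname{tr}(\bar A^{-1}A)\le(1+\epsilon)cd$ for all $A\in\mathcal A$.*

*Proof.* First call the oracle repeatedly on the projector onto the common kernel of the matrices found so far. After at most $d+1$ calls, the range of their average $\bar A$ contains the range of every member.

Next call the oracle on the pseudoinverse of $\bar A$. Stop if the returned $A$ has $\operatorname{tr}(\bar A^{-1}A)\le(1+\epsilon)d$, which implies the claim. Otherwise replace $\bar A$ by $(\bar A+\gamma A)/(1+\gamma)$, with $\gamma=\epsilon/(2d)$. The product of the nonzero eigenvalues grows by a factor of at least

$$(1+\gamma(1+\epsilon)d)e^{-\gamma d}\ge1+\epsilon^2/8.$$

By rationality, this product starts above $2^{-\mathrm{poly}}$. It always stays below $2^{\mathrm{poly}}$. ∎

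**Lemma A.2.** *For an explicit list of items, $\{\mathbf I(S)\}$ has a polynomial-time $16$-approximate oracle.*

*Proof.* For an alternative $o$, set $\varphi_o(x)=(a_x-a_o)^\top Q(a_x-a_o)$. Use (F3) to maximize $\sum_{x\in S^+}p_x\varphi_o(x)$ over assortments in which $o$ is a heaviest member of $S^+$. Let $(o,S)$ be the best pair and $F$ its value. A variance is at most the second moment about any point, so $F\ge\max_{S'}\operatorname{tr}(Q\mathbf I(S'))$. We may assume $F>0$.

Split $S^+\setminus\{o\}$ greedily into groups of weight at most $2w_o$, all but one of which have weight at least $w_o$. There are at most $w(S^+)/w_o$ groups. Hence some group $U$ has $\sum_{x\in U}w_x\varphi_o(x)\ge w_oF$.

Offer the items in $U\cup\{o\}$. The total weight, including any outside option, is at most $4w_o$. The pairs in (2) that contain $o$ contribute at least $w_o^2F/(4w_o)^2=F/16$. ∎

**The decomposition.** Let $h=\lceil\log_2m\rceil$, and pad the diagram to $2^h$ layers with zero-feature edges that copy the terminals. For $0\le\ell\le h$, let $\mathcal T_\ell$ be the partition of the layers into $2^\ell$ equal intervals.

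For an item $x$ and $T\in\mathcal T_\ell$, consider all subpaths over $T$ with the same two end nodes as $x$. Let $\mu_T(x)$ be their mean feature. If $\ell<h$, let $\mu'_T(x)$ be the sum of $\mu_{T'}(x)$ over the two halves $T'$ of $T$. If $\ell=h$, let it be the feature of the edge of $x$ in $T$. Put

$$b_T(x)=\mu'_T(x)-\mu_T(x),\qquad b^\ell(x)=\sum_{T\in\mathcal T_\ell}b_T(x).$$

All these vectors are computable by path counting. If $\bar a_x$ is the mean feature of the class of $x$, telescoping gives

$$a_x=\bar a_x+\sum_{\ell=0}^hb^\ell(x).\tag{4}$$

For the outside option, set every term to zero. Define

$$J(S)=\operatorname{Cov}_{x\sim p}(\bar a_x),\qquad D_\ell(S)=\sum_{x\in S}p_x\sum_{T\in\mathcal T_\ell}b_T(x)^{\otimes2}.$$

The matrix $D_\ell(S)$ is block diagonal, with one block for each $T\in\mathcal T_\ell$. The next two lemmas show that these matrices can be optimized, and that actual experiments dominate them.

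**Lemma A.3.** *In polynomial time, $\{J(S)\}$ has a $16$-approximate oracle and each $\{D_\ell(S)\}$ has an exact oracle.*

*Proof.* The matrix $J(S)$ depends only on the number of items taken from each class. List up to $K$ items per class, give them the features $\bar a_x$, and apply Lemma A.2.

Next, $\operatorname{tr}(QD_\ell(S))=\sum_{x\in S}p_x\varphi(x)$, where $\varphi(x)=\sum_Tb_T(x)^\top Qb_T(x)$. The term for $T$ depends only on its two end nodes and its middle node, or on its edge if $\ell=h$. A dynamic program that remembers the latest end node and middle node therefore lists the $K$ items of largest $\varphi$ in each class. Items in a class have equal weight, so some optimal assortment uses only listed items. Apply (F3) to this list. Under forced choice, the best singleton is already optimal. ∎

**Lemma A.4.** *For all $S$ and $\ell$, one can compute designs $\xi_S$ and $\xi_{S,\ell}$ with $M(\xi_S)\succeq J(S)$ and $M(\xi_{S,\ell})\succeq D_\ell(S)/64$.*

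*Proof.* For $\xi_S$, replace the members of $S$ in each class by a uniformly random tuple of distinct items of that class. The choice probabilities do not change, and the replacement of $x$ has mean feature $\bar a_x$. Jensen's inequality in (2) proves the first claim.

For $\xi_{S,\ell}$, define a Markov kernel $P$ on items. Toss an independent fair coin for each $T\in\mathcal T_\ell$.

- On heads, redraw the subpath over $T$ uniformly, given its end nodes.
- On tails, redraw it uniformly, given its end nodes and middle node. If $\ell=h$, keep it.

The kernel preserves classes. It is symmetric, so $\sum_xP(x,y)=1$. The intervals are redrawn independently, with conditional means $\mu_T(x)$ and $\mu'_T(x)$. By the law of total variance,

$$\Sigma_x:=\operatorname{Cov}_{y\sim P(x,\cdot)}(a_y)\succeq\tfrac14\sum_Tb_T(x)^{\otimes2}.\tag{5}$$

Draw $Y_x\sim P(x,\cdot)$ independently for $x\in S$, and set $Y_0=0$ and $\Sigma_0=0$. Let $S'=\{Y_x:x\in S\}$, with duplicates removed. Write $n_x$ for the number of $z\in S^+$ with $Y_z=Y_x$. Removing duplicates lowers the total weight, so (2) gives

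$$\mathbf I(S')\succeq\sum_{\{x,z\}\subseteq S^+}\frac{p_xp_z}{n_xn_z}(a_{Y_x}-a_{Y_z})^{\otimes2}.$$

Condition on distinct values of $Y_x$ and $Y_z$. The column sums of $P$ give $\mathbb E(n_x+n_z)\le4$. Hence $\mathbb E[1/(n_xn_z)]\ge\mathbb E[4/(n_x+n_z)^2]\ge1/4$. It follows that

$$\mathbb E\,\mathbf I(S')\succeq\tfrac14\sum_{\{x,z\}}p_xp_z(\Sigma_x+\Sigma_z)=\tfrac14\sum_xp_x(1-p_x)\Sigma_x\succeq\tfrac18\sum_{x:\,p_x\le1/2}p_x\Sigma_x.$$

At most one item $x$ has $p_x>1/2$. If there is one, then with probability $1/2$ offer two independent draws from $P(x,\cdot)$ instead of $S'$. When these are distinct, each has choice probability at least $1/3$, because $x$ outweighs any outside option. Their expected information is thus at least $\frac29\Sigma_x$.

In either case the design has information at least $\frac1{16}\sum_xp_x\Sigma_x$. Now use (5). ∎

*Proof of Theorem 3.1.* Lemmas A.1 and A.3 give convex combinations $\bar J$ and $\bar D_\ell$ such that, for all $S$,

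$$\operatorname{tr}(\bar J^{-1}J(S))\le32d,\qquad\operatorname{tr}(\bar D_\ell^{-1}D_\ell(S))\le2d.$$

Realize each combination by Lemma A.4, and let $\pi$ be the uniform mixture of the $h+2$ designs. Then

$$(h+2)M(\pi)\succeq\bar J+\tfrac1{64}\sum_\ell\bar D_\ell.$$

Because $\bar D_\ell$ is block diagonal, there are no cross terms between intervals:

$$\sum_xp_x\|b^\ell(x)\|^2_{\bar D_\ell^{-1}}=\operatorname{tr}(\bar D_\ell^{-1}D_\ell(S)).$$

Fix $S$ and put $v=\sum_xp_x\bar a_x$. By (4) and (1),

$$\begin{aligned}\operatorname{tr}(M(\pi)^{-1}\mathbf I(S))&\le\sum_{x\in S^+}p_x\|a_x-v\|^2_{M(\pi)^{-1}}\\&\le(h+2)\sum_{x\in S^+}p_x\Big(\|\bar a_x-v\|^2_{\bar J^{-1}}+64\sum_\ell\|b^\ell(x)\|^2_{\bar D_\ell^{-1}}\Big)\\&\le(h+2)\big(32+128(h+1)\big)d.\end{aligned}$$

This proves the bound for diagrams. The second claim follows from (3) with $\eta=1$ and (F1). ∎

The same decomposition gives an oracle for arbitrary $Q$.

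**Lemma A.5.** *Given a diagram with $m$ layers and $Q\succeq0$, one can compute in polynomial time a design $\xi$ and a matrix $0\preceq A\preceq M(\xi)$ with*

$$\max_S\operatorname{tr}(Q\mathbf I(S))\le2^{11}m\operatorname{tr}(QA).$$

*Proof.* Run the $h+2$ oracles of Lemma A.3. Among their outputs $J(S)$ and $D_\ell(S)/64$, let $A$ have the largest value $\alpha=\operatorname{tr}(QA)$. Take $\xi$ from Lemma A.4.

By Cauchy–Schwarz, $b^\ell(x)^{\otimes2}\preceq2^\ell\sum_Tb_T(x)^{\otimes2}$. Minkowski's inequality applied to (4) gives, for every $S$,

$$\sqrt{\operatorname{tr}(Q\mathbf I(S))}\le4\sqrt\alpha+\sum_{\ell=0}^h2^{\ell/2}\cdot8\sqrt\alpha\le32\cdot2^{h/2}\sqrt\alpha.$$

Finally, $2^h\le2m$. ∎

### A.2 Proof of Theorem 3.2

Set $\eta=\epsilon/20$, use the rounded diagram (3), and put $\Lambda=\log W\ge1$. Until the last step, all information matrices refer to the rounded weights.

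Let $k=\min\{K,\min_jL_j\}$. Under forced choice, $g$ is invariant under invertible affine maps of the features. We may therefore code the levels of attribute $j$ by the vertices of a regular simplex in $\mathbb R^{L_j-1}$ with squared side

$$\sigma_j^2=\frac{2k}{k-1}(L_j-1)\le4L.$$

Two independent draws from a distribution on at most $K$ items differ in attribute $j$ with probability at most $1-1/\min\{K,L_j\}$. Therefore

$$\operatorname{tr}\mathbf I(S)\le\sum_j\frac{\sigma_j^2}2\Big(1-\frac1{\min\{K,L_j\}}\Big)\le\chi d.\tag{6}$$

A design with information close to $\mathrm{Id}$ would thus suffice. Balanced assortments achieve this up to an error of small trace.

**Lemma A.6.** *One can compute a design $\pi_0$, whose items all lie in one class, such that $M(\pi_0)\succeq(1-\eta)\mathrm{Id}-\Delta$ for some $\Delta\succeq0$ with $\operatorname{tr}\Delta\le56L^2\Lambda/\eta$.*

*Proof.* **A minimal-overlap set.** Form items $X^1,\dots,X^k$ by drawing $k$ levels without replacement, independently for each attribute. Each $X^i$ is uniform, and any two differ in all attributes. For $i\ne i'$, independence of the attributes and symmetry of the simplex give

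$$\mathbb E(a_{X^i}-a_{X^{i'}})^{\otimes2}=\tfrac{2k}{k-1}\mathrm{Id}.\tag{7}$$

**Moving an item into one class.** Let $\nu$ be uniform on the largest class. Its relative entropy from the uniform law on all items is at most $\Lambda$. We move a uniform item $X$ to an item $Y\sim\nu$ by the sequential coupling of Marton (1996).

Given $Y_{<j}$, let $\nu_j$ be the conditional law of attribute $j$ under $\nu$. It is computable by path counting. Put

$$\alpha_j=\big(1-L_j\nu_j(X_j)\big)_+.$$

With probability $1-\alpha_j$, set $Y_j=X_j$. Otherwise draw $Y_j$ with probabilities proportional to $(\nu_j-1/L_j)_+$. Since $X_j$ is uniform and independent of $Y_{<j}$, this gives $Y\sim\nu$.

The inequality $(1-t)_+^2\le2(t\log t-t+1)$ and the chain rule for relative entropy give

$$\mathbb E\sum_j\alpha_j^2\le2\Lambda.$$

This has two consequences. First, let $e(X)=\mathbb E[a_Y-a_X\mid X]$. Its $j$th block has norm at most $\sigma_j\mathbb E[\alpha_j\mid X]$, so

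$$\mathbb E\|e(X)\|^2\le8L\Lambda.\tag{8}$$

Second, the variables $\mathbf 1\{Y_j\ne X_j\}-\alpha_j$ are martingale differences with variance at most $1/4$. The Hamming distance therefore satisfies

$$\mathbb E\,\mathrm{Ham}(X,Y)^2\le\frac m2+2m\,\mathbb E\sum_j\alpha_j^2\le5m\Lambda.\tag{9}$$

**The design.** Apply the coupling separately to each $X^i$, and offer $\{Y^1,\dots,Y^k\}$. Let $Z=k^{-2}\sum_{i<i'}(a_{Y^i}-a_{Y^{i'}})^{\otimes2}$.

Apply Jensen's inequality conditionally on $X^1,\dots,X^k$, and then use $(y+z)^{\otimes2}\succeq(1-\eta)y^{\otimes2}-\eta^{-1}z^{\otimes2}$. By (7),

$$\mathbb EZ\succeq(1-\eta)\mathrm{Id}-\Delta_1,\qquad\Delta_1=\frac1{\eta k^2}\sum_{i<i'}\mathbb E\big(e(X^i)-e(X^{i'})\big)^{\otimes2}.$$

By (8), $\operatorname{tr}\Delta_1\le16L\Lambda/\eta$.

If the $Y^i$ are distinct, their information equals $Z$, because their weights are equal. A collision forces $\mathrm{Ham}(X^i,Y^i)\ge m/2$ for some $i$. By (9), this has probability at most $20k\Lambda/m$. As in (6), $\operatorname{tr}Z\le2d\le2mL$. Thus $\Delta_2=\mathbb E[Z\,\mathbf 1\{\text{collision}\}]$ has trace at most $40L^2\Lambda$. Take $\Delta=\Delta_1+\Delta_2$. ∎

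Replace $\pi_0$ by the empirical distribution of $\operatorname{poly}(d,1/\eta)\log(2/\delta)$ draws, and let $M_0$ be its information matrix. By (6) and Hoeffding's inequality, the matrix changes by at most $\eta$ in operator norm, with probability at least $1-\delta$. We work on this event. Set

$$\beta=1-4\eta,\qquad d_0=\lceil56L^2\Lambda/\eta^2\rceil,\qquad q=4d_0/\eta.$$

At most $d_0$ eigenvalues of $\Delta$ exceed $\eta$. Since $(1-\eta)(1-3\eta)\ge\beta$, it follows that

$$\text{every }G\succeq(1-\eta)M_0\text{ has at most }d_0\text{ eigenvalues below }\beta.\tag{10}$$

The next lemma repairs these weak directions. The loss of the oracle is multiplied by $q$, which is logarithmic in $mB$, rather than by $d$.

**Lemma A.7.** *Assume $q\le d$. Suppose that for every $Q\succeq0$ of rank at most $d_0$, an oracle returns $\xi$ and $0\preceq A\preceq M(\xi)$ with $\max_S\operatorname{tr}(Q\mathbf I(S))\le c\operatorname{tr}(QA)$. Then $O(d^3(B+\log(d/\eta)))$ calls give a design with $g\le\chi d/\beta+cq$.*

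*Proof.* Maintain a design $\pi_1$ and a matrix $0\prec A_1\preceq M(\pi_1)$. Initially, $\pi_1$ is uniform on the $d$ pairs formed by a fixed item and an item that differs from it in one attribute. We take $A_1=M(\pi_1)\succeq e^{-2B-2}\mathrm{Id}/(4d)$.

Put $G=(1-\eta)M_0+\eta A_1$. Obtain $\hat G$ from $G$ by lowering all eigenvalues above $\beta$ to $\beta$. Call the oracle on

$$Q=\hat G^{-1}-\beta^{-1}\mathrm{Id}\succeq0,$$

which has rank at most $d_0$ by (10).

If $\operatorname{tr}(QA)\le q$, return $(1-\eta)\pi_0+\eta\pi_1$. Its information dominates $\hat G$, and (6) gives

$$\operatorname{tr}(\hat G^{-1}\mathbf I(S))=\beta^{-1}\operatorname{tr}\mathbf I(S)+\operatorname{tr}(Q\mathbf I(S))\le\chi d/\beta+cq.$$

Otherwise, set $t=1/(25d^2)$ and update

$$\pi_1\leftarrow\frac{\eta\pi_1+t\xi}{\eta+t},\qquad A_1\leftarrow\frac{\eta A_1+tA}{\eta+t}.$$

To count the updates, define

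$$\Phi(G)=\sum_i\psi(\lambda_i(G)),\qquad\psi(y)=\log\min\{y,\beta\}-\min\{y,\beta\}/\beta.$$

The function $\psi$ is nondecreasing. It satisfies $\psi(y)\ge\log y-y/\beta$ and $y\psi'(y)\le1$. Let $\omega=\operatorname{tr}A/\beta$, which is at most $4d$ by (6). Then

$$\begin{aligned}\Phi(G+tA)&\ge\log\det(\hat G+tA)-\operatorname{tr}(\hat G+tA)/\beta\\&\ge\Phi(G)+\log\big(1+t(\omega+q)\big)-t\omega\\&\ge\Phi(G)+t(q-1/2).\end{aligned}$$

The last line uses $\log(1+y)\ge y-y^2/2$ and $\omega+q\le5d$.

The updated matrix $G'$ satisfies $G+tA\preceq(1+t/\eta)G'$. By (10), all but $d_0$ terms of $\Phi(G')$ equal the maximum of $\psi$. Each remaining term is at most $t/\eta$ below the corresponding term of $\Phi(G+tA)$. Hence

$$\Phi(G')\ge\Phi(G)+t(q-1/2)-td_0/\eta\ge\Phi(G)+t.$$

The potential is never positive, and it starts at $-O(d(B+\log(d/\eta)))$. ∎

*Proof of Theorem 3.2.* Let $s=\lceil2^{12}q/\eta\rceil=O(L^2\Lambda/\eta^4)$. For fixed $\epsilon$ and $L$, the number $L^s=W^{O(L^2\log L/\eta^4)}$ is polynomial in $m$ and $B$.

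**Part 2.** Suppose $m\ge s$, so that $q\le d$. Merge each run of $s$ consecutive layers into one layer whose edges are the subpaths. The new diagram has the same items and at most $2m/s$ layers, each with at most $WL^s$ edges. Lemma A.5 provides an oracle with $c=2^{12}m/s$, so $cq\le\eta m\le\eta d$. By Lemma A.7 and (F1), the criterion under the true weights is at most

$$e^{4\eta}(\chi/\beta+\eta)d\le\chi e^{10\eta}d\le\chi(1+\epsilon)d.$$

**Part 1.** It remains to treat $m<s$. Then $N\le L^s$, so for fixed $K$ all assortments can be enumerated in polynomial time. Lemma A.1 with $c=1$, followed by (F1), gives $g\le e^{4\eta}(1+\eta)d$.

**Part 3.** We use a different oracle. For $Q=vv^\top$, list the $K$ items of largest $v^\top a_x$ and the $K$ items of smallest $v^\top a_x$ in each class. Variance is convex in the value of each item. An unlisted member of an assortment can therefore be exchanged for an unused listed item of its class, at one extreme or the other, without lowering the variance. Lemma A.2 on the list is thus a $16$-approximate oracle.

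For $Q$ of rank at most $d_0$, run this oracle on each rank-one spectral term and keep the best output. This gives $c=16d_0$. If $d\ge64d_0^2/\eta^2$, which is the stated condition, then $q\le cq\le\eta d$. We conclude as in Part 2. ∎

### A.3 Proof of Proposition 3.3

Given a vector $c$ of positive integers, it is NP-complete to decide whether two distinct $x,y\in\{0,1\}^m$ satisfy $c^\top x=c^\top y$ (Woeginger and Yu, 1992). Call such a pair *tied*, and take $a_x=x$ and $\theta=mc$.

An untied pair has $p_xp_y\le e^{-m}$. A design with mass $\alpha$ on tied pairs therefore has $M(\pi)\preceq m(\alpha+e^{-m})\mathrm{Id}$. If a tied pair exists, its information has trace at least $1/4$, so

$$g(\pi)\ge\frac1{4m(\alpha+e^{-m})}.$$

A polynomial bound on $g$ forces $\alpha\ge1/\operatorname{poly}(m)$ for large $m$. Sampling from $\pi$ then finds a tied pair in randomized polynomial time. ∎

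## B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

We use one result of Lee and Oh. They normalize features to norm at most one, but the form below is invariant under that rescaling.

**Lemma B.1 (Lee and Oh, 2026, Lemma C.2).** *Fix assortments $S_1,\dots,S_n$ from a catalog of at most $N$ items, with independent choices and an outside option. Let $\hat\theta$ be the $\lambda$-regularized maximum likelihood estimate, where $\lambda\|\theta\|_2^2\le1$. Put $H=\lambda\mathrm{Id}+\sum_t\mathbf I(S_t)$ and $\Gamma'=\log(4(N+1)^2/\delta')$. Suppose that all alternatives $x,y$, including $0$, satisfy*

$$\|a_x-a_y\|_{H^{-1}}\sqrt{d\log9+\Gamma'+1}\le1/16.$$

*Then, with probability at least $1-\delta'$, all $x,y$ satisfy*

$$|(a_x-a_y)^\top(\hat\theta-\theta)|\le(36\sqrt{\Gamma'}+64)\|a_x-a_y\|_{H^{-1}}.$$

We show that the algorithm run with accuracy $\epsilon$ has error $O(\epsilon)$.

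**Steps 1 and 2.** Assume that all measurements succeed. During climbing the utility never falls, so Compare is always applicable. A rejected change has gain at most $2\zeta$. Hence

$$\theta_j(x_j^\dagger)\ge\max_i\theta_j(i)-2\zeta\quad\text{for all }j.\tag{11}$$

Every retained candidate in Step 2 has weight at least $\tau$, so Compare is applicable there too. Distinct nodes in $V_j$ differ in utility by more than $\zeta$. Thus $|V_j|\le2B/\zeta+1$, and we abort if this bound is exceeded. There are $\operatorname{poly}(d,B)$ measurements. Making them all succeed with probability $1-\delta/2$ costs $\operatorname{poly}(d,B)\tau^{-1}\log(2/\delta)$ observations.

Each node has at most one outgoing edge per level, so distinct paths are distinct items. Each merge changes utility by at most $3\zeta$. By additivity and induction, if the prefix $x_{\le j}$ leads to node $z$, then

$$|u(x_{\le j},x^\dagger_{>j})-u(z)|\le3j\zeta.$$

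Together with (11), this gives three bounds.

- An item with no path has $u(x)\le\log\tau+1/5+5m\zeta$, so $w_x\le2\tau$.
- A heavy item has $w_x\ge1/(2\tau)$.
- A moderate item with terminal $z$ has $|u(x)-\hat u(z)|\le1/4$ and $w_x\in[\tau/2,2/\tau]$.

**Reduction to moderate items.** Every $x\in S^\star$ has $r(x)\ge R(S^\star)$. This is clear for a singleton, and otherwise deleting a violating item would raise the revenue. Also, $0\le r(x^{\rm h})-R(\{x^{\rm h}\})\le2\tau$. Hence $\{x^{\rm h}\}$ is $2\tau$-optimal whenever $S^\star$ contains a heavy item.

If $S^\star$ has no heavy item, delete its items that have no path. This loses at most $2K\tau\le2\epsilon$. It therefore suffices to estimate and maximize revenue over moderate assortments, within $O(\epsilon)$.

**Step 3.** Condition on Steps 1 and 2. By Theorem 3.1 and (F1), the design satisfies $g\le g_0=O(d\log^2(2m))$ over moderate assortments, under the true weights. By (F2), with probability at least $1-\delta/4$,

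$$\operatorname{tr}(H^{-1}\mathbf I(S))\le2g_0/n\quad\text{for all moderate }S.\tag{12}$$

A moderate singleton has information $\frac{w_x}{(1+w_x)^2}a_x^{\otimes2}\succeq\frac\tau5a_x^{\otimes2}$. Thus (12) gives

$$\|a_x-a_y\|_{H^{-1}}^2\le\frac{40g_0}{n\tau}\tag{13}$$

for all moderate items and the outside option. In dummy coding, $\|\theta\|_2\le2B\sqrt d$. By the choice of $n$, Lemma B.1 applies to the moderate catalog with $\delta'=\delta/4$, conditionally on the sampled assortments.

Put $f(x)=a_x^\top(\hat\theta-\theta)$. The lemma and (13) give $|f(x)|\le1$. By (2) and (12), every moderate $S$ satisfies

$$\operatorname{Var}_{x\sim p}f(x)=\sum_{\{x,y\}}p_xp_y\big(f(x)-f(y)\big)^2\le O(\Gamma)\operatorname{tr}(H^{-1}\mathbf I(S))\le\epsilon^2.$$

Along the segment from $\theta$ to $\hat\theta$, the derivative of the revenue of $S$ is the covariance of $r$ and $f$, with $r(0)=0$. By Cauchy–Schwarz and (F1), its absolute value is at most $e\epsilon$. So $\hat\theta$ predicts every moderate revenue within $e\epsilon$.

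**Step 4.** Rounding changes each revenue by $O(\epsilon)$. Comparing the regularized loss at $\hat\theta$ and at $0$ gives $\|\hat\theta\|_2^2\le2n\log(K+1)/\lambda$. There are therefore polynomially many triples consisting of a node, a rounded partial utility and a rounded partial revenue.

Dynamic programming lists up to $K$ items for each final triple. Items with the same final triple are interchangeable in the rounded model, so (F3) on this list finds its optimum. A longest-path computation finds $x^{\rm h}$. Both candidates are valued within $O(\epsilon)$, and the reduction above completes the proof. ∎

### B.2 Proof of Proposition 4.2

Set $r\equiv1$, so that $R(S)=w(S)/(1+w(S))$. Draw $z$ uniformly from $\{0,1\}^m$.

**Part 1.** We use Assouad's method. Put $\gamma=256\epsilon\le1$ and

$$u(x)=-\log K-\gamma\,\mathrm{Ham}(x,z)/m.$$

Every item is a valid incumbent. Suppose $n\le m^2/\gamma^2$.

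Flipping one bit of $z$ changes each utility by at most $\gamma/m$. By Hoeffding's lemma, each observation contributes relative entropy at most $\gamma^2/(2m^2)$. By Pinsker's inequality, the two transcripts are within total variation $1/2$. Any item computed from the transcript therefore has expected Hamming distance at least $m/4$ from $z$.

Adding items raises revenue, so assume $|\hat S|=K$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb E\,w(\hat S)\le1-\gamma/8$. A subcube of dimension $\lceil\log_2K\rceil$ through $z$ shows that $w(S^\star)\ge1-\gamma/16$. The function $y/(1+y)$ has slope at least $1/4$ on $[0,1]$, so the expected revenue loss is at least $\gamma/64=4\epsilon$.

The loss never exceeds $\gamma$. The assumed guarantee thus bounds its expectation by $\epsilon+\delta\gamma\le2\epsilon$, a contradiction. Finally, $m^2=\Theta(d\log N)$.

**Part 2.** Take $u(x)=-\mathrm{Ham}(x,z)$, so that $R(S^\star)\ge1/2$. Every fixed item has

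$$\mathbb E_zw_x=\big((1+e^{-1})/2\big)^m\le0.69^m.$$

Consider the run in which no purchase is ever observed. Its offers and its output do not depend on $z$. The real run departs from it with probability at most $nK\,0.69^m$. The expected revenue of the real output is therefore at most $(n+1)K\,0.69^m$. The guarantee requires this to exceed $1/4$. ∎
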